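# Robust Least Squares Policy Iteration with Loss Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy optimization in Robust Markov Decision Processes (RMDPs) with linear function approximation and data from a nominal model. Suppose the features approximate the robust values of the iterates to within $\delta$. Panaganti and Kalathil (2021) bound the loss of robust least squares policy iteration by $\delta$ times the cube of an effective horizon, for discount factors below $1/2$. We first show that the least squares critic has Bellman residual at most $2\delta$, under a $\chi^2$ condition that is much weaker than their transition dominance assumption. We then replace the greedy step by a mirror step and reduce the cube to the first power, up to a logarithmic factor that disappears under dominance. Finally, we prove that the first power is optimal for policies computed from the features.

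## 1. Introduction

A policy trained on a simulator is often deployed on a system with different dynamics. The RMDP framework (Iyengar, 2005; Nilim and El Ghaoui, 2005) handles this by maximizing the worst-case value over a set of transition models. In large state spaces this value must be approximated, and the usefulness of a guarantee depends on how much it amplifies the approximation error.

Panaganti and Kalathil (2021), henceforth PK, studied this question for their Robust Least Squares Policy Iteration (RLSPI) algorithm. Let $\alpha$ be the discount factor and $P^o$ the nominal model. Assume that every admissible model satisfies $\alpha P\le\beta P^o$. Their Theorem 3 states that

$$\limsup_{k\to\infty}\|V^*-V_{\pi_k}\|_\mu\le \frac{2c\sqrt{C_1C_2}}{(1-c)^3}\,\delta,\qquad c=\frac{\beta(2-\lambda)}{1-\beta\lambda}<1. \tag{1}$$

Here $\lambda$ is the trace parameter, $C_1C_2$ is a concentrability coefficient, and $\delta$ is the best approximation error of the iterates' robust values in the on-policy norm. The condition $c<1$ is equivalent to $\beta<1/2$, so it forces $\alpha<1/2$.

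In this paper we determine the correct power of the horizon. Let $\chi^2$ be the $\chi^2$ radius of the uncertainty set, and let $\gamma=\alpha\sqrt{1+\chi^2}$. Our contributions are as follows.

(i) **Policy evaluation.** For $\gamma<1$, we bound the Bellman residual of the least squares critic and the one-step variance of its error. These quantities are much smaller than the error itself. The threshold $\gamma=1$ is sharp for this critic.

(ii) **Policy iteration.** For every $\gamma<1$, our algorithm has loss $\tilde O(\sqrt C\,\delta/(1-\gamma))$, where $C$ is a concentrability coefficient. Under dominance with any $\beta<1$, the loss is at most $4\beta\sqrt C\,\delta/(1-\beta)$, and $C$ involves only the optimal policy's nominal occupancy. We also give a version that uses a single trajectory and no lookahead.

(iii) **Lower bounds.** The dependence on $\delta$, $C$ and the horizon is optimal among feature-based policies, up to the logarithmic factor in the first bound.

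### 1.1 Related Work

Tamar et al. (2014) introduced the dominance assumption and proved that the projected robust Bellman operator contracts under it. The closest later work is the robust natural actor-critic of Zhou et al. (2023), which has finite-sample guarantees under dominance or for special uncertainty sets of small radius. The bias in such analyses is controlled through the error of the critic. That error can be of order $\delta/\sqrt{1-\alpha}$ even without uncertainty (Mou et al., 2023), so multiplying it by the horizon cannot give an exponent below $3/2$.

Other works allow larger uncertainty sets under different hypotheses. Panaganti et al. (2022) and Mandal et al. (2025) need the function class to be approximately closed under robust backups. Li et al. (2026) sample from the kernels that generate the uncertainty set and approximate the values of policy–adversary pairs. Cheng et al. (2026) learn a transition model and globally minimize a nonconvex residual. We keep PK's critic and their measure of approximation error, and our results do not subsume these works.

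For ordinary MDPs, loss linear in the horizon is known with Monte Carlo critics (Agarwal et al., 2021), with uniformly accurate critics (Weisz et al., 2022), and with nonstationary policies (Scherrer and Lesner, 2012). For zero-sum games, the approximate policy iteration bound is quadratic (Perolat et al., 2015). It becomes linear for nonstationary strategies, whose values must then be approximated (Perolat et al., 2016).

We use several known ideas:

- the Pythagorean analysis of projected equations (Tsitsiklis and Van Roy, 1999);
- the Dirichlet-form view of temporal differences (Ollivier, 2018; Liu and Olshevsky, 2021);
- a no-regret learner at each state (Even-Dar et al., 2009);
- Bellman residuals as reward perturbations (Zanette et al., 2021);
- regret with time-varying weights (Cesa-Bianchi et al., 2012);
- inverse-probability exploration (Abe and Long, 1999; Foster and Rakhlin, 2020).

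Under dominance, we compare with a fixed nominal kernel, as PK and Zhou et al. do. Without dominance this is impossible, because the adversary changes with the iterate. Our main new argument handles that case through a Lyapunov function that multiplies the value gap by a Bregman distance.

## 2. Background and Problem Formulation

The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal A|\ge2$. Rewards lie in $[0,1]$, and $H=1/(1-\alpha)$. The uncertainty set is rectangular. Each $\mathcal P_{s,a}=P^o_{s,a}+\mathcal U_{s,a}$ is a compact set of probability vectors, which we take to be convex without loss of generality.

The nominal model is unknown. As in PK's Theorem 3, the learner can evaluate $\sigma_{s,a}(v)=\min_{U\in\mathcal U_{s,a}}Uv$. For a randomized stationary policy $\pi$, define

$$Fv(s,a)=r(s,a)+\alpha P^o_{s,a}v+\alpha\sigma_{s,a}(v),\qquad T_\pi v(s)=\sum_a\pi(a|s)Fv(s,a).$$

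The robust value $V_\pi$ is the fixed point of $T_\pi$, and $Q_\pi=FV_\pi$. There is a deterministic optimal policy $\pi^*$, and $0\le V_\pi\le V^*=V_{\pi^*}\le H$ for every $\pi$ (Iyengar, 2005). We write $T_*=T_{\pi^*}$.

Let $P^o_\pi$ be the nominal state transition matrix of $\pi$. We write $P^o_*$ for that of $\pi^*$ and $P^o_u$ for that of the uniform policy. Let $P^\dagger_\pi$ be the transition matrix of $\pi$ under a model that attains the minima in $FV_\pi$.

Measures are row vectors, and $\|f\|_\nu^2=\nu f^2$. Products, squares and inequalities of functions are entrywise. The distribution $\mu$ in which loss is measured is fixed throughout.

**Assumption 1.** We have $\gamma:=\alpha\sqrt{1+\chi^2}<1$, where

$$\chi^2=\max_{s,a}\ \max_{P\in\mathcal P_{s,a}}\ \sum_{s'}\frac{(P(s')-P^o_{s,a}(s'))^2}{P^o_{s,a}(s')}.$$

We use the next assumption only where it is stated. It is PK's dominance condition, imposed for all actions.

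**Assumption 2.** For some $\beta<1$, we have $\alpha P\le\beta P^o_{s,a}$ for all $s,a$ and all $P\in\mathcal P_{s,a}$.

Assumption 2 gives $\alpha\le\beta$ and $\sum P^2/P^o\le\beta/\alpha$. Hence

$$\gamma^2\le\alpha\beta,\qquad \gamma\le\beta,\qquad 1-\gamma\ge(1-\alpha)/2. \tag{2}$$

Assumption 1 is considerably weaker. If two equally likely successors can be perturbed by $\pm t$, dominance requires $t=O(1-\alpha)$, while Assumption 1 allows $t$ of order $\sqrt{1-\alpha}$. It also allows arbitrarily large likelihood ratios at rare successors.

## 3. Robust Least Squares Policy Evaluation

Fix a policy $\pi$ whose nominal chain has a positive stationary distribution $d$. Let $\Phi$ be a feature matrix of rank $L$ with rows $\phi(s)^\top$, and let $\Pi$ be the projection onto its range in $\|\cdot\|_d$.

### 3.1 The Projected Equation and the Challenges

PK's critic with $\lambda=0$ solves $v=\Pi T_\pi v$.

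**Proposition 1.** If $\gamma<1$, then $T_\pi$ and $\Pi T_\pi$ are $\gamma$-contractions in $\|\cdot\|_d$. For every $\alpha,\chi$ with $\gamma>1$, there is an instance in which $V_\pi$ lies in the range of $\Phi$ but the solutions of $v=\Pi T_\pi v$ are unbounded.

The usual bound on $v-V_\pi$ already costs a square root of the horizon. To avoid that cost, we track two other quantities. Let $\operatorname{Var}_\pi e(s)$ be the variance of $e(s')$ for $s'\sim P^o_\pi(s,\cdot)$.

**Theorem 1.** Let Assumption 1 hold and let $\|V_\pi-\Pi V_\pi\|_d\le\delta$. Let $v=\Pi T_\pi v$, $e=v-V_\pi$ and $\xi=T_\pi v-v$. Then

$$\|e\|_d^2\le\frac{\delta^2}{1-\gamma^2},\qquad \|\xi\|_d\le2\delta,\qquad d\operatorname{Var}_\pi e\le\frac{1-\alpha^2}{1-\gamma^2}\,\delta^2. \tag{3}$$

The second bound will control the comparison with $\pi^*$. The third will control the harm done by a mistaken policy update.

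### 3.2 The Evaluation Algorithm

Start from $w^{(0)}=0$ and follow $\pi$ in the nominal model. Obtain $w^{(j+1)}$ from the next $n$ transitions by least squares regression of

$$r(s_t,a_t)+\alpha\phi(s_{t+1})^\top w^{(j)}+\alpha\sigma_{s_t,a_t}(\Phi w^{(j)})$$

on $\phi(s_t)$. This is a batched form of PK's RLSPE(0).

**Theorem 2.** Let Assumption 1 hold. Suppose that $\|\phi(s)\|_2\le1$, that $\Phi^\top\operatorname{diag}(d)\Phi\succeq\kappa I$, and that

$$\sum_{t\ge0}\max_s\|(P^o_\pi)^t(s,\cdot)-d\|_1\le\tau.$$

For $\varepsilon,p\in(0,1)$, put

$$W=\frac1{(1-\gamma)\sqrt\kappa},\qquad J=\Big\lceil\frac{\log(2W/\varepsilon)}{1-\gamma}\Big\rceil,\qquad \theta=\frac{\varepsilon\kappa^2}{56W^2}.$$

The projected fixed point $\Phi w_\pi$ satisfies $\|w_\pi\|_2\le W$. If $n\ge8J(1+\tau)/(p\theta^2)$, then from any initial state, $\|w^{(J)}-w_\pi\|_2\le\varepsilon$ with probability at least $1-p$.

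## 4. Robust Least Squares Mirror Iteration

PK analyze state features with exact one-step policy improvement, while their implementation uses state-action features. We treat both settings.

### 4.1 State Features

Let $\varsigma=1/(H|\mathcal A|)$ and $\ell=\log(1+H|\mathcal A|)>1$. For distributions $p,p'$ on $\mathcal A$, define the shifted relative entropy

$$D(p,p')=\sum_a(p_a+\varsigma)\log\frac{p_a+\varsigma}{p'_a+\varsigma}.$$

**Algorithm 1.** Let $\pi_0$ be uniform. For $k=0,1,\dots$:

1. Evaluate $\pi_k$ as in Section 3.2. Denote the exact projected fixed point by $v_k$.
2. Form lookahead scores $q_k$ that approximate $Fv_k$.
3. Set $\pi_{k+1}(\cdot|s)=\arg\max_p\{\eta\langle q_k(s,\cdot),p\rangle-D(p,\pi_k(\cdot|s))\}$.

The update has the form $p^+_a=\big((p_a+\varsigma)e^{\eta q_a-t}-\varsigma\big)_+$, where the scalar $t$ normalizes $p^+$. The policy at a state is computed on demand from the stored weight vectors.

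**Assumption 3.** For every $k$:

(i) $P^o_{\pi_k}$ has a positive stationary distribution $d_k$.

(ii) $\min_w\|V_{\pi_k}-\Phi w\|_{d_k}\le\delta$.

(iii) $\|q_k-Fv_k\|_\infty\le\varepsilon$ and $\|q_k\|_\infty\le B$, where $B\ge1$.

Parts (i) and (ii) are PK's assumptions, applied to our iterates. Their setting corresponds to $\varepsilon=0$. The bound $B$ affects only terms that can be made arbitrarily small, and Corollary 1 supplies a value for it.

To state the concentrability conditions, define the probability distributions

$$\nu_\theta=(1-\theta)\mu(I-\theta P^o_*)^{-1},\qquad m=\frac{\nu_\gamma+\gamma\mu}{1+\gamma},\qquad \omega_k=(1-\alpha)m(I-\alpha P^\dagger_{\pi_{k+1}})^{-1}.$$

As in Munos (2003) and PK, these follow the optimal policy and then the next iterate. The second stage here uses that iterate's worst-case model.

**Theorem 3.** Let Assumptions 1 and 3 hold, let $0<\eta\le\varsigma/B$, and let $K\ge1$.

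(i) Suppose $m$, $\omega_k$ and $\omega_kP^o_u$ are at most $Cd_k$ for every $k$. Put

$$\Delta=\frac{\sqrt C\,\delta}{1-\gamma},\qquad E=\frac{4H(6\ell B\varepsilon+\eta B^2)}{1-\gamma}.$$

Then

$$\frac1K\sum_{k<K}\|V^*-V_{\pi_k}\|_\mu^2\le96\,\ell\Delta^2+2E+\frac{16\ell H}{\eta(1-\gamma)K}, \tag{4}$$

and the last iterate satisfies

$$\mu(V^*-V_{\pi_K})\le28\sqrt\ell\,\Delta+4\sqrt E+\frac{32\ell}{\eta(1-\gamma)K}. \tag{5}$$

(ii) Suppose instead that Assumption 2 holds, and that $\nu_\beta$ and $\nu_\beta P^o_*$ are at most $Cd_k$ for every $k$. Then

$$\Big\|V^*-\frac1K\sum_{k<K}V_{\pi_k}\Big\|_\mu\le\frac{4\beta\sqrt C\,\delta+2\varepsilon+\eta B^2+\ell/(\eta K)}{1-\beta}. \tag{6}$$

As $\varepsilon,\eta\to0$ and $\eta K\to\infty$, only the terms containing $\delta$ remain. The algorithm does not need to know $\delta$ or $C$.

The bound (6) also applies to the policy that draws $k<K$ uniformly once and then follows $\pi_k$, since its worst-case value is at least the average of the $V_{\pi_k}$. By (2), $\Delta\le2H\sqrt C\,\delta$ throughout the dominated range, however close $\beta$ is to one.

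**Remark 1.** Suppose our iterates satisfy PK's own concentrability assumption with $\lambda=0$ and $c=2\beta<1$. Then the leading term of (6) is at most $6c\sqrt{C_1C_2}\,\delta/(1-c)$. Thus the exponent in (1) falls from three to one with the same coefficients.

### 4.2 State-Action Features

We now remove the lookahead. Let the features be $\phi(s,a)$, and write $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$. The operator $f\mapsto F(\pi f)$ has fixed point $Q_\pi$.

It is the Bellman operator of a one-action RMDP on pairs $(s,a)$, with kernels $P(s')\pi(a'|s')$ and the same $\chi$. Theorems 1 and 2 therefore apply with the stationary distribution $\bar d(s,a)=d(s)\pi(a|s)$.

**Algorithm 2.** Let $\pi_0$ be uniform. At iteration $k$, compute $q_k=\Phi w_k$ from an on-policy trajectory. It approximates the projected fixed point $f_k$. Then set

$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\Big(\eta q_k(s,a)+\frac{\eta\zeta}{\pi_k(a|s)}\Big).$$

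**Theorem 4.** Let Assumptions 2 and 3(i) hold. Suppose that, for every $k$,

$$\nu_\beta\le Cd_k,\qquad \min_w\|Q_{\pi_k}-\Phi w\|_{\bar d_k}\le\delta,\qquad \|q_k-f_k\|_\infty\le\varepsilon,\qquad \|q_k\|_\infty\le B.$$

Let $\zeta>0$, $\Gamma=7B+2\zeta|\mathcal A|$ and $0<\eta\le B/\Gamma^2$. Then

$$\frac1K\sum_{k<K}\mu(V^*-V_{\pi_k})\le\frac1{1-\beta}\Big[2\sqrt C\,\delta+\frac{C\delta^2}\zeta+\zeta|\mathcal A|+2\varepsilon+\frac{\eta\Gamma^2}2+\frac{\log|\mathcal A|}{\eta K}\Big].$$

For $\delta>0$, the choice $\zeta=\delta\sqrt{C/|\mathcal A|}$ gives a leading term of at most $4\sqrt{C|\mathcal A|}\,\delta/(1-\beta)$. Coverage is assumed for states only.

**Corollary 1.** Suppose the feature and mixing conditions of Theorem 2 hold with common $\kappa,\tau$ for all policies the algorithm can generate. For Algorithm 2, measure the feature covariance under $d_k$ and uniform actions, and fix $\zeta\le1/|\mathcal A|$.

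Then, with probability $1-p$, the terms involving $\varepsilon,\eta,K$ in Theorems 3 and 4 can be made smaller than $\epsilon_0$. The number of samples, operations and evaluations of $\sigma$ is polynomial in $L$, $|\mathcal A|$, $\tau$, $1/\kappa$, $1/\epsilon_0$, $1/p$ and the horizon $1/(1-\gamma)$ or $1/(1-\beta)$ of the relevant bound. In addition:

- Algorithm 1 makes one-step simulator queries, and its cost has a factor $\log|\mathcal S|$.
- Algorithm 2 uses one trajectory. Its cost is polynomial in $1/\zeta$ and independent of $|\mathcal S|$.

## 5. Lower Bounds

With state features, call a policy *feature-based* if it acts identically at any two states that have the same $\phi(s)$ and the same lookahead map $w\mapsto F\Phi w(s,\cdot)$. With state-action features, require identical behavior at states with the same $\phi(s,\cdot)$. These classes contain the iterates of RLSPI with state-independent tie-breaking, of Algorithm 1 with exact lookahead, and of Algorithm 2.

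**Theorem 5.** Let $\alpha\ge1/2$, $C\ge8$ and $\delta>0$. There are instances with two features and $\gamma=\beta=\alpha$ that have the following properties.

(i) If $\sqrt C\delta\le1$, every feature-based policy satisfies the approximation and concentrability conditions of Theorem 3, and

$$\|V^*-V_\pi\|_\mu\ge\mu(V^*-V_\pi)\ge\frac{\sqrt C\,\delta}{34(1-\alpha)}.$$

(ii) For any $|\mathcal A|\ge2$ with $\sqrt{C|\mathcal A|}\,\delta\le1$, every feature-based policy satisfies the corresponding conditions of Theorem 4, and

$$\mu(V^*-V_\pi)\ge\frac{\sqrt{C|\mathcal A|}\,\delta}{4(1-\alpha)}.$$

So, as functions of the parameters they contain, the leading terms of Theorems 3(ii) and 4 are optimal up to constants for $\beta\ge1/2$. Theorem 3(i) is optimal up to $\sqrt\ell$ in the same sense. For a prescribed $\alpha\ge1/2$, it matches the lower bound up to $O(\sqrt\ell)$ whenever $\chi^2\le(1-\alpha)/\alpha$, a range that includes every dominated instance.

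## 6. Conclusion and Future Work

We have shown that robust least squares policy iteration, with a mirror step in place of the greedy step, amplifies the approximation error only linearly in the horizon. The result holds up to the threshold beyond which the least squares critic can fail.

Several questions remain open. We do not know whether the factor $\sqrt\ell$ is necessary, or whether $1/(1-\gamma)$ can be replaced by $1/(1-\alpha)$ near the threshold. Our last-iterate bound is in $L_1(\mu)$, while the $L_2(\mu)$ bounds average over iterates. Theorem 4 still needs dominance, and we have not optimized the sample complexity.

# Appendix

## A. Proofs of the Results in Section 3

**Lemma 1.** For all $v,v'$ and $(s,a)$, some $P\in\mathcal P_{s,a}$ satisfies $Fv(s,a)-Fv'(s,a)=\alpha P(v-v')$. For every $P\in\mathcal P_{s,a}$ and every function $g$,

$$\alpha|Pg|\le\gamma\sqrt{P^o_{s,a}g^2},\qquad |(P-P^o_{s,a})g|\le\chi\sqrt{P^o_{s,a}g^2}.$$

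*Proof.* Let $P_1$ and $P_2$ be minimizers for $v$ and $v'$. The difference lies between $\alpha P_1(v-v')$ and $\alpha P_2(v-v')$, so a point of the segment from $P_1$ to $P_2$ gives equality. Both inequalities follow from Cauchy–Schwarz. ∎

### A.1 Proof of Proposition 1

Lemma 1 and Jensen's inequality give

$$|T_\pi v-T_\pi v'|\le\gamma\sqrt{P^o_\pi(v-v')^2}. \tag{7}$$

Square this and use $dP^o_\pi=d$. Since $\Pi$ is nonexpansive, both contraction claims follow.

Now let $\gamma>1$, $b=1+\chi^2$ and $n>1/(\gamma-1)$. Take states $0,\dots,n$, identical actions and zero rewards. From $i<n$, the nominal chain moves to $i+1$ with probability $1/b$ and otherwise to $0$. The adversary may raise the probability of $i+1$ up to one. State $n$ always moves to $0$. This set has radius $\chi^2$, and $d(i)\propto b^{-i}$.

Use the single feature $\phi(i)=(t\sqrt b)^i$ with $t\ge1$. For $v=-w\phi$ with $w>0$, the adversary always moves upward. The projected equation becomes

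$$\sum_{i\le n}t^{2i}-\gamma t\sum_{i<n}t^{2i}-\alpha(t/\sqrt b)^n=0.$$

The left side is negative at $t=1$ and positive for large $t$. At a root, every $-w\phi$ with $w>0$ is a solution, although $V_\pi=0$. ∎

### A.2 Proof of Theorem 1

All norms are $\|\cdot\|_d$. Put $h=T_\pi v-V_\pi$. Then $\Pi h=\Pi e$ and $(I-\Pi)e=-(I-\Pi)V_\pi$. Pythagoras' theorem gives

$$\|e\|^2-\|h\|^2+\|(I-\Pi)h\|^2=\|(I-\Pi)V_\pi\|^2\le\delta^2. \tag{8}$$

Since $\|h\|\le\gamma\|e\|$, we obtain the first bound in (3), and also $\|(I-\Pi)h\|\le\delta$. The second bound follows from

$$\xi=h-e=(I-\Pi)h+(I-\Pi)V_\pi.$$

For the third, apply Lemma 1 at state $s$ with $g=e-P^o_\pi e(s)$ and average over actions. This yields

$$|h|\le\alpha|P^o_\pi e|+\alpha\chi\sqrt{\operatorname{Var}_\pi e}.$$

By Cauchy–Schwarz with weights $\alpha^2$ and $1-\alpha^2$,

$$h^2\le(P^o_\pi e)^2+\frac{\alpha^2\chi^2}{1-\alpha^2}\operatorname{Var}_\pi e.$$

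Stationarity gives $\|e\|^2=\|P^o_\pi e\|^2+d\operatorname{Var}_\pi e$. Therefore

$$\|e\|^2-\|h\|^2\ge\frac{1-\gamma^2}{1-\alpha^2}\,d\operatorname{Var}_\pi e,$$

and (8) finishes the proof. ∎

### A.3 Proof of Theorem 2

Note that $\kappa\le1\le W$. The fixed point $v$ satisfies $\|v\|_d\le\|T_\pi0\|_d+\gamma\|v\|_d$. Hence $\|v\|_d\le1/(1-\gamma)$ and $\|w_\pi\|_2\le W$.

Let $g$ be a vector-valued function of $Z_t=(s_t,a_t,s_{t+1})$ with $\|g\|_2\le M$. Let $\tilde g$ be $g$ minus its stationary mean. For $t'>t$,

$$\big\|\mathbb E[\tilde g(Z_{t'})\mid Z_0,\dots,Z_t]\big\|_2\le M\max_s\|(P^o_\pi)^{t'-t-1}(s,\cdot)-d\|_1.$$

Expanding the square gives $\mathbb E\|n^{-1}\sum_{t<n}\tilde g(Z_t)\|_2^2\le4M^2(1+\tau)/n$.

Condition on the past at the start of batch $j$. Apply this estimate to $\phi\phi^\top$ with $M=1$, and to $\phi$ times the regression target with $M=M_j:=1+3\|w^{(j)}\|_2$. Their stationary means are

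$$\Sigma=\Phi^\top\operatorname{diag}(d)\Phi,\qquad b=\Phi^\top\operatorname{diag}(d)T_\pi\Phi w^{(j)}.$$

By Markov's inequality and a union bound, with probability at least $1-p$ the two empirical means are within $\theta$ and $\theta M_j$ of these in every batch. On this event, since $\theta\le\kappa/2$,

$$\|w^{(j+1)}-\Sigma^{-1}b\|_2\le\frac2\kappa\Big(\theta M_j+\frac{\theta M_j}\kappa\Big)\le\frac{4\theta M_j}{\kappa^2}.$$

Let $a_j=\|\Phi w^{(j)}-v\|_d$. If $a_j\le1/(1-\gamma)$, then $M_j\le7W$, and so

$$a_{j+1}\le\gamma a_j+\frac\varepsilon{2W}\le\frac1{1-\gamma}.$$

The hypothesis holds at $j=0$, hence for all $j$. Unrolling the recursion gives $\|w^{(J)}-w_\pi\|_2\le a_J/\sqrt\kappa\le W\gamma^J+\varepsilon/2\le\varepsilon$. ∎

## B. Proofs of the Results in Section 4

### B.1 The Mirror Step

Let $\mathbf 1_a$ be the point mass at action $a$.

**Lemma 2.** Let $p^+$ be the update of $p$ with scores $q$, where $\|q\|_\infty\le B$ and $\eta B\le\varsigma$. Then $\|p^+-p\|_1\le2\eta B$ and $0\le D(\mathbf 1_a,p)\le\ell$. Moreover, for every action $a$, vector $Q$ and scalar $c_0$,

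$$\eta\langle q,\mathbf 1_a-p\rangle\le D(\mathbf 1_a,p)-D(\mathbf 1_a,p^+)+\eta^2B^2, \tag{9}$$

$$\langle Q,p-p^+\rangle\le\frac\eta4\sum_a(p_a+2\varsigma)(q_a-Q_a-c_0)^2. \tag{10}$$

*Proof.* The function $D(\mathbf 1_a,\cdot)$ is convex. It equals $0$ at $\mathbf 1_a$ and $\log(1+1/\varsigma)=\ell$ at every other vertex, which gives the upper bound. The shifted vectors have total mass at most $2$, so Pinsker's inequality gives $D(p,p')\ge\|p-p'\|_1^2/4$.

On the simplex, $D$ is the Bregman divergence of $\sum_a(p_a+\varsigma)\log(p_a+\varsigma)$. First-order optimality of $p^+$ therefore gives, for every distribution $u$,

$$\eta\langle q,u-p^+\rangle\le D(u,p)-D(u,p^+)-D(p^+,p).$$

Write $t=p^+-p$. Take $u=\mathbf 1_a$ and add $\eta\langle q,t\rangle$ to both sides. Since $\eta B\|t\|_1-\|t\|_1^2/4\le\eta^2B^2$, we obtain (9).

Taking $u=p$ gives

$$\eta\langle q,t\rangle\ge D(p,p^+)+D(p^+,p)=\sum_at_a\log\frac{p_a^++\varsigma}{p_a+\varsigma}.$$

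The middle expression is at least $\|t\|_1^2/2$, so $\|t\|_1\le2\eta B$. Since $\sum_at_a=0$, we have $|t_a|\le\eta B\le\varsigma$. The last sum is then at least $\sum_at_a^2/(p_a+2\varsigma)$. Consequently

$$-\langle Q,t\rangle\le\sum_a\Big[(q_a-Q_a-c_0)t_a-\frac{t_a^2}{\eta(p_a+2\varsigma)}\Big].$$

Maximizing each summand over $t_a$ proves (10). ∎

For the proof of Theorem 3, write

$$x_k=V^*-V_{\pi_k},\quad e_k=v_k-V_{\pi_k},\quad \xi_k=T_{\pi_k}v_k-v_k,\quad G_k=T_*v_k-T_{\pi_k}v_k,$$

and $D_k(s)=D(\mathbf 1_{\pi^*(s)},\pi_k(\cdot|s))$. Inequality (9) and Assumption 3(iii) give

$$D_{k+1}-D_k\le-\eta G_k+\eta(2\varepsilon+\eta B^2). \tag{11}$$

### B.2 Proof of Theorem 3(i)

Let $\nu=\nu_\gamma/(1+\gamma)$. From $\gamma\nu_\gamma P^o_*=\nu_\gamma-(1-\gamma)\mu$ and $\nu_\gamma\ge(1-\gamma)\mu$, we get

$$\nu-\gamma^2\nu P^o_*=(1-\gamma)m,\qquad \nu\le m,\qquad \mu\le2m. \tag{12}$$

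Put $X_k=\|x_k\|_m$, and define the Lyapunov function

$$\Psi_k=\nu(x_kD_k)+\ell\,m\,x_k.$$

Since $0\le x_k\le H$ and $0\le D_k\le\ell$,

$$\ell\,m\,x_k\le\Psi_k\le2\ell X_k\le2\ell H. \tag{13}$$

*Step 1: a large value gap forces a large weighted advantage.* Drop the index $k$, and let $z=V^*-v=x-e$. We have $G=z-(T_*V^*-T_*v)-\xi$. Multiply by $2x\ge0$ and use (7):

$$2xG\ge2xz-2\gamma x\sqrt{P^o_*z^2}-2x\xi\ge z^2-\gamma^2P^o_*z^2-e^2-2x\xi.$$

The last step uses $2\gamma x\sqrt{P^o_*z^2}\le x^2+\gamma^2P^o_*z^2$ and $2xz-x^2=z^2-e^2$. Integrating against $\nu$ and using (12) gives

$$2\nu(xG)\ge(1-\gamma)\|z\|_m^2-\|e\|_m^2-2X\|\xi\|_m.$$

Theorem 1 and $m\le Cd_k$ give $\|e\|_m^2\le(1-\gamma)\Delta^2$ and $\|\xi\|_m\le2(1-\gamma)\Delta$. In particular, $\|z\|_m^2\ge X^2-2X\Delta$. Thus

$$2\nu(x_kG_k)\ge(1-\gamma)(X_k^2-6X_k\Delta-\Delta^2)\ge(1-\gamma)\big(\tfrac12X_k^2-19\Delta^2\big). \tag{14}$$

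*Step 2: the value can fall only at a rate quadratic in $\delta$.* At state $s$, let $\bar e=P^o_{\pi_k}e_k(s)$. Apply (10) with $Q=Q_{\pi_k}+q_k-Fv_k$ and $c_0=\alpha\bar e$. Using also $\|\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)\|_1\le2\eta B$, we get

$$V_{\pi_k}-T_{\pi_{k+1}}V_{\pi_k}\le\eta(u_k+2B\varepsilon), \tag{15}$$

where

$$u_k(s)=\frac14\sum_a(\pi_k(a|s)+2\varsigma)\big(Fv_k(s,a)-Q_{\pi_k}(s,a)-\alpha\bar e\big)^2.$$

By Lemma 1, each square is at most $\gamma^2P^o_{s,a}(e_k-\bar e)^2$. For the part weighted by $\varsigma$, use $(e_k-\bar e)^2\le2e_k^2+2\bar e^2$ and $\varsigma|\mathcal A|=1-\alpha$. This gives

$$u_k\le\gamma^2\Big[\tfrac14\operatorname{Var}_{\pi_k}e_k+(1-\alpha)\big(P^o_ue_k^2+P^o_{\pi_k}e_k^2\big)\Big].$$

The measures $\omega_k$ and $\omega_kP^o_u$ are at most $Cd_k$ by assumption, and so is $\omega_kP^o_{\pi_k}$ by stationarity. Theorem 1 now yields

$$H\omega_ku_k\le\frac{C\gamma^2\delta^2}{1-\gamma^2}\Big(\frac{1+\alpha}4+2\Big)\le\frac54(1-\gamma)\Delta^2,$$

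where we used $\gamma^2/(1+\gamma)\le1/2$.

By the definition of $P^\dagger_{\pi_{k+1}}$,

$$T_{\pi_{k+1}}V_{\pi_k}-V_{\pi_{k+1}}\le\alpha P^\dagger_{\pi_{k+1}}(V_{\pi_k}-V_{\pi_{k+1}}).$$

Add this to (15) and apply the nonnegative matrix $(I-\alpha P^\dagger_{\pi_{k+1}})^{-1}$. We obtain $x_{k+1}-x_k\le\eta j_k$, where $j_k=(I-\alpha P^\dagger_{\pi_{k+1}})^{-1}(u_k+2B\varepsilon)\ge0$ and

$$m\,j_k\le\tfrac54(1-\gamma)\Delta^2+2HB\varepsilon. \tag{16}$$

*Step 3: drift.* We have

$$\Psi_{k+1}-\Psi_k=\nu\big(x_k(D_{k+1}-D_k)\big)+\nu\big((x_{k+1}-x_k)D_{k+1}\big)+\ell\,m(x_{k+1}-x_k).$$

By (11), the first term is at most $-\eta\nu(x_kG_k)+\eta H(2\varepsilon+\eta B^2)$. The other two total at most $2\ell\eta\,m\,j_k$. Substituting (14) and (16), and using $38+10\ell\le48\ell$ and $\ell B\ge1$, gives

$$\Psi_{k+1}-\Psi_k\le-\frac{\eta(1-\gamma)}4(X_k^2-R^2),\qquad R^2=48\ell\Delta^2+E. \tag{17}$$

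Summing (17), with (13) and $\|x_k\|_\mu^2\le2X_k^2$, proves (4).

*Step 4: the last iterate.* Put $y_k=\Psi_k/(2\ell)$ and $a=\eta(1-\gamma)/(8\ell)$. Then $0\le y_k\le X_k\le H$, and (17) gives

$$y_{k+1}\le y_k-a(y_k^2-R^2).$$

We claim that $y_K\le R+1/(aK)$. This is trivial if $R\ge H$, so assume $R<H$. Since $2aH\le1$, the right side of the recursion is increasing in $y_k$ on $[0,H]$, and it fixes $R$. Hence $t_k=(y_k-R)_+$ satisfies $t_{k+1}\le t_k-at_k^2$.

As long as these numbers are positive, $1/t_{k+1}\ge1/t_k+a$. This proves the claim. Finally, $\mu x_K\le2m\,x_K\le4y_K$, which gives (5). ∎

### B.3 Proof of Theorem 3(ii) and Remark 1

**Lemma 3.** Under Assumption 2, for any policy $\pi$ and function $v$, with $e=v-V_\pi$,

$$V^*-T_*v\le\beta P^o_*(V^*-v)+\sqrt{\beta(\beta-\alpha)P^o_*e^2}.$$

*Proof.* Let $x=V^*-V_\pi\ge0$. By Lemma 1, the left side equals $\alpha P(x-e)$ for an admissible transition matrix $P$ of $\pi^*$. The matrix $M=\beta P^o_*-\alpha P$ satisfies $0\le M\le\beta P^o_*$ and has row sums $\beta-\alpha$. Now

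$$\alpha P(x-e)=\beta P^o_*(x-e)-Mx+Me.$$

Discard $-Mx$ and apply Cauchy–Schwarz to $Me$. ∎

Write $\nu=\nu_\beta$. From (2), and from $\mu\le\nu/(1-\beta)\le Cd_k/(1-\beta)$, we have

$$\frac{\beta-\alpha}{1-\gamma^2}\le\beta,\qquad \|g\|_\mu\le\sqrt{\frac C{1-\beta}}\,\|g\|_{d_k}\quad\text{for all }g. \tag{18}$$

Let $y_k=V^*-T_{\pi_k}v_k$, so that $V^*-v_k=y_k+\xi_k$. Lemma 3 gives

$$y_k\le\beta P^o_*y_k+g_k+G_k,\qquad g_k=\beta P^o_*\xi_k+\sqrt{\beta(\beta-\alpha)P^o_*e_k^2}.$$

By Theorem 1, (18) and $\nu P^o_*\le Cd_k$, we have $\|g_k\|_\nu\le3\beta\sqrt C\delta$.

Next, $x_k=y_k+h_k$ with $h_k=T_{\pi_k}v_k-V_{\pi_k}$. Since $\|h_k\|_{d_k}\le\gamma\delta/\sqrt{1-\gamma^2}$, (2) and (18) give $\|h_k\|_\mu\le\beta\sqrt C\delta/(1-\beta)$.

Denote averages over $k<K$ by bars. Summing (11) gives $\bar G\le b:=2\varepsilon+\eta B^2+\ell/(\eta K)$ at every state. Therefore

$$0\le\bar x\le(I-\beta P^o_*)^{-1}\bar g+\frac b{1-\beta}+\bar h.$$

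Jensen's inequality gives $\|(I-\beta P^o_*)^{-1}\bar g\|_\mu\le\|\bar g\|_\nu/(1-\beta)$, and (6) follows. ∎

For Remark 1, PK's assumption implies $\mu\mathsf H_k\le C_1C_2d_k$, where $\mathsf H_k$ is the matrix defined in the proof of their Theorem 3. For $\lambda=0$, it is a sum of nonnegative matrices, one of which is

$$\frac{(1-c)^2}4\big(I-\beta(I+P^o_*)\big)^{-1}(I+P^o_*)\ \ge\ \frac{(1-c)^2}4(I-\beta P^o_*)^{-1}(I+P^o_*).$$

So Theorem 3(ii) applies with $C=4(1-\beta)C_1C_2/(1-c)^2$. Substituting this in (6) and using $\beta<1/2$ proves the remark. ∎

### B.4 Proof of Theorem 4

Put $g_k=q_k+\zeta/\pi_k$ and $p_0=\zeta/(3B+\zeta|\mathcal A|)$. We first show by induction that $\pi_k\ge p_0/2$. This holds for $k=0$.

If it holds at $k$, then $|g_k|\le\Gamma$. Also $\pi_kg_k=\pi_kq_k+\zeta|\mathcal A|$. By Hoeffding's lemma, the normalizer $Z_k(s)$ of the update satisfies

$$\log Z_k\le\eta\,\pi_kg_k+\eta^2\Gamma^2/2\le\eta(2B+\zeta|\mathcal A|). \tag{19}$$

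An action of probability at most $p_0$ has $g_k\ge2B+\zeta|\mathcal A|$, so its probability does not decrease. Any other probability is multiplied by at least $e^{-2\eta\Gamma}\ge e^{-2/7}>1/2$. This completes the induction.

Let $a^*=\pi^*(s)$. Telescoping $\log\pi_k(a^*|s)$ and using the first inequality in (19) gives

$$\frac1K\sum_{k<K}\big[g_k(s,a^*)-\pi_kg_k(s)\big]\le\frac{\log|\mathcal A|}{\eta K}+\frac{\eta\Gamma^2}2. \tag{20}$$

Now drop the index $k$, and put $v=\pi f$, $e=v-V_\pi$, $z=V^*-v$ and $\xi=Fv-f$. Theorem 1 on pairs and Jensen's inequality give $\|\xi\|_{\bar d}\le2\delta$ and $\|e\|_d\le\delta/\sqrt{1-\gamma^2}$. At each state,

$$z=(V^*-T_*v)+\xi(s,a^*)+f(s,a^*)-\pi f,\qquad \xi(s,a^*)\le\frac\zeta{\pi(a^*|s)}+\frac{\pi(\xi^2)}{4\zeta}.$$

Together with Lemma 3, this yields

$$z\le\beta P^o_*z+\sqrt{\beta(\beta-\alpha)P^o_*e^2}+\frac{\pi(\xi^2)}{4\zeta}+g(s,a^*)-\pi g+\zeta|\mathcal A|+2\varepsilon.$$

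Integrate against $\nu=\nu_\beta$, using $\nu-\beta\nu P^o_*=(1-\beta)\mu$. Since $\beta\nu P^o_*\le\nu\le Cd$, the square root contributes at most $\sqrt C\delta$ by (18). The next term contributes at most $C\delta^2/\zeta$.

Finally, $\mu(V^*-V_\pi)=\mu z+\mu e$, and $\mu e\le\sqrt C\delta/(1-\beta)$ by (18). Averaging over $k$ and applying (20) proves the theorem. ∎

### B.5 Proof of Corollary 1

The displayed bounds show that $1/\varepsilon$, $1/\eta$ and $K$ can be chosen polynomial in $B$ and the listed parameters. It remains to meet the conditions on $q_k$, with $\varepsilon<1$. We apply Theorem 2 conditionally at each iteration, with failure probability $p/(2K)$.

For Algorithm 1, draw $N$ nominal successors for each action the first time a state is needed, and store their mean feature $\hat\psi(s,a)$. Set

$$q_k(s,a)=r(s,a)+\alpha\hat\psi(s,a)^\top w_k+\alpha\sigma_{s,a}(\Phi w_k).$$

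We may regard the whole table $\hat\psi$ as drawn in advance, independently of the trajectories. Take $N=O(W^2\varepsilon^{-2}\log(|\mathcal S||\mathcal A|/p))$. By McDiarmid's inequality and a union bound, all entries are within $\varepsilon/(2W+2)$ of their means in Euclidean norm, with probability at least $1-p/2$. Running the critic to accuracy $\varepsilon/2$ then gives Assumption 3(iii) with $B=W+2$.

For Algorithm 2, take $B=32/((1-\gamma)^2\kappa\zeta|\mathcal A|)$. The pair chain has mixing constant at most $\tau+2$. If $\pi_k\ge p_0/2$, its feature covariance is at least $\kappa\zeta|\mathcal A|/(8B)$ times the identity.

Theorem 2 then gives $\|f_k\|_\infty\le B/2$ and $\|q_k-f_k\|_\infty\le\varepsilon$ with polynomially many samples. Thus $\|q_k\|_\infty\le B$, and the induction in Appendix B.4 gives $\pi_{k+1}\ge p_0/2$.

In both algorithms, evaluating $\pi_k$ at a state requires replaying at most $K$ updates. ∎

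## C. Proof of the Results in Section 5

Both instances have $\mathcal U_{s,a}=\{0\}$. The state contains a bit $z$ and a label $i\in\mathcal A$. At each step the label is redrawn uniformly. Independently, the bit is kept with probability $\alpha$, and is otherwise redrawn to equal $1$ with probability $1/b$, where $b\ge2$.

The features are $(z,1-z)$. Under $\mu$, we have $z=1$ and the other coordinates are uniform and independent. Hence $\Pr(z_t=1)\ge\alpha^t$.

*Part (i).* Take two actions, $b=C/4$ and $r_0=\delta\sqrt{C/8}$. Add a bit $j$ to the state, with transition $j'=\mathbb 1\{a=i\}$. The reward is $r_0zj$.

Neither the features nor the lookahead depend on $i$, so a feature-based policy ignores $i$. Under its stationary distribution, $z$ equals $1$ with probability $1/b$, and $i,j$ are independent fair bits. Every state thus has mass at least $1/C$, so all the concentrability conditions hold.

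For $t\ge2$, the bit $j_t$ is fair and independent of the initial state and of the process $z$. Therefore

$$V_\pi(z,i,j)=r_0\big[zj+\alpha\,\pi(i|z,j)\,\mathbb E(z_1\mid z_0=z)\big]+\text{a function of }z.$$

The bracket lies in $[0,2]$ when $z=1$ and in $[0,1/b]$ when $z=0$. The squared approximation error is thus at most $2r_0^2/b=\delta^2$.

The policy $a=i$ has $j_t=1$ for all $t\ge1$. Starting from $\mu$, a feature-based policy has $j_t=1$ with probability $1/2$, independently of $z_t$. Its loss is at least

$$\frac{r_0}2\sum_{t\ge1}\alpha^{2t}\ge\frac{r_0}{12(1-\alpha)}\ge\frac{\sqrt C\,\delta}{34(1-\alpha)}.$$

*Part (ii).* Take states $(z,i)$, $b=C$ and $r_0=\delta\sqrt{C|\mathcal A|}$. The reward is $r_0z\,\mathbb 1\{a=i\}$. Under both $\nu_\beta$ and $d$, the label is uniform given $z$, so $\nu_\beta\le Cd$.

A feature-based policy again ignores $i$, and $Q_\pi-r$ depends only on $z$. The squared approximation error is therefore at most $\|r\|_{\bar d}^2=r_0^2/(C|\mathcal A|)=\delta^2$. The policy chooses $a=i$ with probability $1/|\mathcal A|$, so its loss is at least

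$$r_0\Big(1-\frac1{|\mathcal A|}\Big)\sum_{t\ge0}\alpha^{2t}\ge\frac{\sqrt{C|\mathcal A|}\,\delta}{4(1-\alpha)}.\qquad∎$$
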